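\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\newcommand{\Expect}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Ind}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\VC}{\mathrm{VC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Iterative Weak Learnability and Tverberg's Theorem]
{\bf Iterative Weak Learnability and Tverberg's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The multi-class boosting algorithm of \citet{CL} requires iterative weak learnability: the weak hypotheses must beat a random guess on every set of labels, and not only on the full set. We show that, for a class closed under relabeling, ordinary weak learnability with $k$ labels implies the iterative condition on a fraction of order $1/k$ of the observations. If a class of two-valued classifiers attains accuracy $(1+\gamma)/k$ for every labeling and weighting of $n\ge k$ observations, then on some $n/(1300k)$ of them it attains accuracy $(1+\gamma/2)/j$ with $j$ labels, for every $j$. The fraction is optimal up to the constant. Consequently, the $k$-label analogue of the $\gamma$-VC dimension is of order $k$ times the binary one, up to a factor of two in $\gamma$. The same argument gives a stable form of Tverberg's theorem in every normed space. If every $r+1$ points of a set split into two parts with convex hulls within distance $\epsilon$, then any $1300kr+1$ of its points split into $k$ parts whose convex hulls meet one ball of radius $\epsilon$.
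\end{abstract}

\maketitle

\section{Introduction}
\label{Introduction}

With two labels, weak hypotheses that always beat a coin can be boosted to an accurate classifier. With $k$ labels, the obvious analogue is accuracy above $1/k$. This is the weak learnability condition behind SAMME \citep{ZZRH}, and \citet{MS} showed that it does not suffice for boosting. \citet{CL} strengthen it by asking for accuracy above $1/j$ on every set of $j\ge2$ labels. They call this \emph{iterative weak learnability}, and use it to discard wrong labels over a sequence of epochs. \citet{BDMM} obtain a boosting algorithm from a related condition on lists of labels.

The setting of \citet{CL} has two distinctive features. Their conditions range over all labelings of the observations, which matters because the algorithm renames the surviving labels of each observation after every epoch. In addition, the class they propose, the single threshold classifiers, is unchanged when labels are renamed. The example that separates the two conditions has neither feature: it concerns one labeling and a class that is not closed under permutations. How much more does the iterative condition demand in the setting for which it was designed?

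We show that the difference amounts to a factor of order $k$ in the number of observations. Suppose that each weak hypothesis takes at most $b$ values, and that the class guarantees accuracy $(1+\gamma)/k$ on $n$ observations. Then on some subset of at least $n/(1300k)$ observations it guarantees accuracy $(1+\gamma/b)/j$ with $j$ labels, for all $j$. Such subsets are plentiful: with high probability, almost half of a random sample of size of order $n/k$ has this guarantee. The fraction does not depend on $\gamma$ or on the complexity of the class. It cannot exceed $1/(k-1)$, and the divisor $b$ cannot be lowered below $b-1$.

With two labels, the largest number of observations on which a class has edge $\gamma$ for every labeling is the $\gamma$-VC dimension of \citet{AGHM}. \citet{dCLZ} relate it to the sample complexity of boosting. Our theorem determines its $k$-label analogue for every two-valued class closed under relabeling, up to absolute constants in its value and in $\gamma$.

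The question is geometric. Weak learnability with $k$ labels fails exactly when the observations, viewed as vectors of predictions, split into $k$ parts whose convex hulls meet. Such a split is called a Tverberg partition, or a Radon partition if $k=2$. Controlling the edge means deducing approximate Tverberg partitions from approximate Radon partitions. We do this for an arbitrary finite set in an arbitrary normed space.

Two lines of work are close to this statement. \citet{ABMT} and \citet{Iva} find approximate Tverberg partitions in Euclidean spaces and in spaces of nontrivial type; see \citet{IK} and \citet{IJN} for optimality and for the link to scale-sensitive dimensions. These theorems assume a property of the ambient space, and their error is proportional to the diameter of the set. We assume only the Radon property of the given points at one scale, and our error does not depend on the diameter. The other line bounds Tverberg numbers by Radon numbers in abstract convexity spaces \citep{Pal}, using the VC dimension of half spaces when the space is separable \citep{AS,KS,CHJL}. Those results concern exact intersections. They do not apply directly here, because taking the $\epsilon$-neighborhood of a convex hull is not a closure operation. To our knowledge, no bound of order $kr$ was known for the approximate problem.

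Our proof searches for a hard labeling among those produced by a random tree that eliminates half of the labels at each step. We find it with the Borsuk--Ulam theorem for binary trees of \citet{Gro}, as presented by \citet{Mem}. The idea of applying a topological theorem to a random family of labelings and then counting is due to \citet{VZ}.\footnote{Their aim was to count exact Tverberg partitions, which we do not pursue. For recent progress on that problem, see \citet{BB} and the preprint \emph{Asymptotically sharp bounds for the number of Tverberg partitions}, arXiv:2612.22686.} The last step is the symmetrization argument of Vapnik and Chervonenkis.

Section \ref{Preliminaries} defines the edges and settles the question when only their signs matter. Section \ref{Main} describes the construction and states the main result. Section \ref{Consequences} gives the consequences for the $\gamma$-VC dimension and for normed spaces. Section \ref{Conclusion} discusses what remains open.

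\section{Preliminaries}
\label{Preliminaries}

\subsection{Basics}

Write $[j]=\{1,\ldots,j\}$. Logarithms are natural. Let $\cP$ be a set of $n$ observations and let $[k]$, with $k\ge2$, be the set of labels. Let $\cH$ be a non-empty set of classifiers $h:\cP\to[k]$.

\begin{definition}
$\cH$ is closed under relabeling if $\pi\circ h\in\cH$ for every $h\in\cH$ and every map $\pi:[k]\to[k]$. For $2\le b\le k$, the class is $b$-valued if every $h\in\cH$ takes at most $b$ values.
\end{definition}

We assume throughout that $\cH$ is closed under relabeling. Maps that merge labels are included so that a hypothesis remains available when the set of labels shrinks. A two-valued class is closed under relabeling if and only if it is closed under permutations and contains the constants. One example is the class of single threshold classifiers, which assign one label to a half space and one to its complement. Decision trees with $b$ leaves form a $b$-valued example.

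For $j\ge2$, let
\[
\cH_j=\{\pi\circ h \mid h\in\cH,\ \pi:[k]\to[j]\}.
\]
If $j\le k$, these are the members of $\cH$ with values in $[j]$. We allow $j>k$ in order to round $k$ up to a power of two. Let $\Delta(Q)$ be the set of probability distributions over $Q$.

\begin{definition}
The edge of $\cH$ with $j$ labels on a non-empty set $Q\subset\cP$ is the number $\gamma_j(Q)$ defined by
\[
\frac{1+\gamma_j(Q)}{j}=\min_{y:Q\to[j]}\ \min_{d\in\Delta(Q)}\ \max_{h\in\cH_j}\
\sum_{p\in Q}d(p)\,\Ind(h(p)=y(p)).
\]
$\cH$ is weakly learnable on $Q$ if $\gamma_k(Q)>0$. It is iteratively weakly learnable on $Q$ if $\gamma_j(Q)>0$ for $j=2,\ldots,k$.
\end{definition}

The best constant $\rho$ in the condition of \citet{CL} for a set of $j$ labels is $2\gamma_j/j$. Removing observations cannot lower an edge. By the minimax theorem, $\gamma_j(Q)\ge\gamma$ if and only if for every $y:Q\to[j]$ there is a random $h\in\cH_j$ with
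\begin{equation}
\Prob(h(p)=y(p))\ge\frac{1+\gamma}{j}\qquad\forall p\in Q.
\label{eq: minimax}
\end{equation}

\subsection{The Role of Two Labels}

The iterative condition is decided by its last stage.

\begin{lemma}
\label{lm: monotone}
$0\le\gamma_2(Q)\le\gamma_3(Q)\le\cdots$.
\end{lemma}

\begin{proof}
A random constant classifier gives $\gamma_2(Q)\ge0$. Let $j<j'$ and $y:Q\to[j']$. Draw a uniformly random set of $j$ labels. By \eqref{eq: minimax}, some random classifier is correct with probability at least $(1+\gamma_j(Q))/j$ at each observation whose label was drawn. Each label is drawn with probability $j/j'$, so $\gamma_{j'}(Q)\ge\gamma_j(Q)$.
\end{proof}

Let $\cG$ be the convex hull of the functions $p\mapsto\Ind(h(p)=1)$ for $h\in\cH_2$. It is compact, contains $0$, and is invariant under $g\mapsto1-g$. It contains $\Ind(h(\cdot)=a)$ for all $j$, all $h\in\cH_j$ and all $a\in[j]$.

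\begin{lemma}
\label{lm: binary}
Let $\epsilon\ge0$.
\begin{enumerate}
\item Fix $t\in\R$. Suppose that for every $V\subset Q$ some $g_V\in\cG$ is at most $t$ on $Q\setminus V$ and at least $t+\epsilon$ on $V$. Then $\gamma_2(Q)\ge\epsilon$.
\item If $\gamma_2(Q)\ge\epsilon$, then every function from $Q$ to $[\frac{1-\epsilon}{2},\frac{1+\epsilon}{2}]$ is the restriction of a member of $\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the function $\frac12(g_V+1-g_{Q\setminus V})\in\cG$ is at least $\frac{1+\epsilon}2$ on $V$ and at most $\frac{1-\epsilon}2$ on $Q\setminus V$. This is \eqref{eq: minimax}. For (2), the hypothesis gives
\[
\max_{g\in\cG}\sum_{p\in Q}x_p(2g(p)-1)\ge\epsilon\sum_{p\in Q}|x_p|\qquad\forall x\in\R^Q.
\]
The right side is the support function of $[-\epsilon,\epsilon]^Q$. Hence the compact convex set of restrictions of the functions $2g-1$ contains that cube.
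\end{proof}

\subsection{The Gap between the Two Conditions}

Call two observations copies if no hypothesis distinguishes them. Copies may receive different labels, so a set containing two copies has $\gamma_2=0$. With more labels, some repetition is harmless.

\begin{lemma}
\label{lm: copies}
Suppose that $\cP$ consists of $t<k$ copies of each element of $Q$. Then
\[
\gamma_k(\cP)\ge\frac{k-t}{k-1}\,\gamma_2(Q).
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\gamma_2(Q)$ and fix $y:\cP\to[k]$. Let $A_q$ be the set of labels of the copies of $q$. Draw a uniformly random ordered pair $(a,a')$ of distinct labels. By Lemma \ref{lm: binary}(2), there is a random classifier with values in $\{a,a'\}$ that predicts $a$ at each $q$ with probability
\[
\frac12+\frac\epsilon2\left(\Ind(a\in A_q)-\Ind(a'\in A_q)\right).
\]
A given label in $A_q$ belongs to the pair with probability $2/k$. Conditional on this, its partner lies outside $A_q$ with probability at least $(k-t)/(k-1)$. The label is therefore predicted at $q$ with probability at least $\frac1k(1+\epsilon\frac{k-t}{k-1})$.
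\end{proof}

The following example shows the two losses that any general theorem must allow.

\begin{example}
\label{ex: sharp}
(a) Divide $\cP$ into groups of $k-1$ observations, and let $\cH$ consist of the two-valued classifiers that are constant on each group. Then $\gamma_k(\cP)>0$ by Lemma \ref{lm: copies}. Every $Q$ with $\gamma_2(Q)>0$ has at most $n/(k-1)$ elements.

(b) Let $n\ge k$, and let $\cH$ consist of all $b$-valued classifiers. The best classifier is correct on the $b$ heaviest labels, so $\gamma_k(\cP)=b-1$. Every $Q$ has $\gamma_2(Q)=1$.
\end{example}

If only the signs of the edges matter, Example \ref{ex: sharp}(a) is the worst case. Represent each observation by the vector $\phi(p)=(\Ind(h(p)=1))_{h\in\cH_2}$.

\begin{proposition}
\label{pr: exact}
$\gamma_j(Q)=0$ if and only if $Q$ splits into $j$ parts whose images under $\phi$ have intersecting convex hulls. If $\cH$ is weakly learnable on $\cP$, then $\cP$ splits into at most $k-1$ sets on each of which $\cH$ is iteratively weakly learnable.
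\end{proposition}

\begin{proof}
Suppose that distributions $\mu_1,\ldots,\mu_j$ on the parts give $\phi$ the same mean. Label each observation by its part, and let $d=\frac1j\sum_a\mu_a$. Every $h\in\cH_j$ has accuracy $\frac1j\sum_a\mu_a(h=a)=\frac1j\sum_a\mu_1(h=a)=\frac1j$.

Conversely, suppose that no hypothesis has accuracy above $1/j$ under $y$ and $d$. The constant classifiers force each label to have mass $1/j$. Let $\mu_a$ be $d$ conditioned on label $a$. For $h\in\cH_2$, renaming its outputs $1,2$ as $a,a'$ gives accuracy $\frac1j(1+\mu_a(h=1)-\mu_{a'}(h=1))$. Hence $\mu_a(h=1)$ does not depend on $a$, which proves the first claim.

In particular, $\gamma_2(Q)>0$ if and only if the vectors $\phi(p)$, $p\in Q$, are affinely independent. Since one coordinate of $\phi$ is identically $1$, this is the same as linear independence. This is the rank criterion of \citet{AGHM}.

The theorem of \citet{Tve} states that any $(k-1)(D+1)+1$ points of $\R^D$ have a Tverberg partition into $k$ parts. So $\gamma_k(\cP)>0$ implies $|Q|\le(k-1)\operatorname{rank}\phi(Q)$ for all $Q\subset\cP$. By the matroid partition theorem \citep{Edm}, a family of vectors with this property is a union of $k-1$ linearly independent families. Apply Lemma \ref{lm: monotone} to each of them.
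\end{proof}

Linear independence gives no lower bound on the edge, and the edge is what sets the rate of convergence in boosting. Moreover, for single threshold classifiers on distinct points, the whole family $\phi(\cP)$ is independent, as thresholds along a generic direction show. For that class the proposition says nothing, and a quantitative argument is needed.

\section{From Weak to Iterative Weak Learnability}
\label{Main}

\subsection{Certificates}

We work in a setting that covers both hypothesis classes and normed spaces. Fix a margin $\epsilon>0$ and a convex cost function $c:\R^{\cP}\to[0,\infty]$.

\begin{definition}
\label{def: certificate}
A certificate for $y:\cP\to[k]$ is a list of functions $f_1,\ldots,f_k\in\R^{\cP}$ such that
\[
\sum_af_a=0,\qquad \frac1k\sum_ac(f_a)\le1,\qquad f_{y(p)}(p)\ge\epsilon\quad\forall p\in\cP.
\]
An ordered pair $(U,V)$ of subsets of $\cP$ is separated if some $f$ with $c(f)\le1$ satisfies $f\le0$ on $U$ and $f\ge\epsilon$ on $V$. A set $Q$ is shattered if $(Q\setminus V,V)$ is separated for every $V\subset Q$.
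\end{definition}

Separated sets are disjoint, and they remain separated when either one shrinks. Subsets of shattered sets are shattered.

In the application to boosting, $f_a(p)=k\,\Prob(h(p)=a)-1$ for the random hypothesis in \eqref{eq: minimax}. This is the score $\Psi_a$ of \citet{CL}, normalized so that the weights of the hypotheses sum to one.

\subsection{Random Elimination Trees}
\label{Trees}

A single certificate says little about two labels. Each $f_a$ may be positive at almost every observation, with the sum brought to zero by a few large negative values. We therefore look for a certificate in which every $f_a$ vanishes on a prescribed set $J$ of $m$ observations. It then separates $J$ from every class of its labeling. If those classes resemble random sets, it follows that $J$ can often be separated from a random set.

This asks for about $km$ equations to be solved by varying the labeling. We need a family of labelings that is rich enough to contain a solution, but so small that all its members look random.

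Let $k=2^\ell$ and $M=m+1$. Identify the labels with the leaves of the complete binary tree of depth $\ell$. Each internal node $v$ has children $v+$ and $v-$, and a height $i(v)\in[\ell]$ above the leaves. There are $k/2^i$ nodes of height $i$. Draw independent standard Gaussian vectors
\[
\zeta_{p,i}\in\R^{M+1}\qquad(p\in\cP,\ i\in[\ell]).
\]
Let $\mathcal U=(S^M)^{k-1}$ be the set of families $u=(u_v)$ of unit vectors in $\R^{M+1}$, indexed by the internal nodes. Given $u$, observation $p$ starts at the root. At $v$, it moves to $v+$ if $\langle u_v,\zeta_{p,i(v)}\rangle>0$, and to $v-$ if this product is negative. Call $y$ \emph{realizable} if some $u$ sends every $p$ to $y(p)$.

Most nodes lie near the leaves and are visited by few observations. As a result, the number of realizable labelings is small enough that no factor of $\log k\,$ enters the next bound. A \emph{sample} of size $m$ means $m$ independent uniform draws from $\cP$. For $0<\kappa\le1/4$, put
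\[
\Lambda(\kappa)=\frac2\kappa\log\frac{512}{\kappa^2}.
\]

\begin{proposition}
\label{pr: separation}
Let $k\ge2$ be a power of two, and suppose that every $y:\cP\to[k]$ has a certificate. If $m\ge1$ and $n>\Lambda(\kappa)k(m+1)$, then two independent samples of size $m$ are separated with probability greater than $(1-\kappa)^m$.
\end{proposition}

\begin{proof}
The argument is in Appendix \ref{app: separation}.
\end{proof}

\subsection{Main Result}

If random samples are separated this often, they must contain large shattered sets. For a hypothesis class, shattered sets have a large edge with two labels.

\begin{theorem}
\label{th: main}
Let $\cH$ be $b$-valued and closed under relabeling. Assume that $n\ge k$ and $\gamma=\gamma_k(\cP)>0$. Call a non-empty $Q\subset\cP$ good if
\[
\gamma_j(Q)\ge\frac\gamma b\qquad\forall j\ge2.
\]
\begin{enumerate}
\item There is a good set with at least $n/(1300k)$ elements.
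\item Let $0<\eta<1/2$ and $1\le m\le n/(C_\eta k)$, where $C_\eta=4\Lambda(\eta^2/8)$. With probability at least $1-e^{-\eta^2m/2}$, a sample of size $m$ contains a good set with at least $(\frac12-\eta)m$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument is in Appendix \ref{app: main}.
\end{proof}

By Example \ref{ex: sharp}, $1300k$ cannot be replaced by anything smaller than $k-1$, nor $b$ by anything smaller than $b-1$. In the notation of \citet{CL}, weak learnability on $\cP$ with constant $\rho$ gives iterative weak learnability on a good set, with constant at least $k\rho/(bj)$ for $j$ labels. A good set thus satisfies the hypothesis of their convergence theorem.

\section{Consequences}
\label{Consequences}

\subsection{The $\gamma$-VC Dimension with $k$ Labels}

Let $\cH$ be defined on a possibly infinite domain. Let $\VC^k_\gamma$ be the supremum of the lengths of the finite lists of points on which $\gamma_k\ge\gamma$. Repeated points count as separate observations. For $k=2$ and $\gamma>0$ no repetition is possible, and $\VC^2_\gamma$ is the $\gamma$-VC dimension of \citet{AGHM}.

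\begin{corollary}
\label{co: dimension}
For every two-valued class closed under relabeling and every $0<\gamma\le1/2$,
\[
\frac k2\,\VC^2_{2\gamma}\ \le\ \VC^k_\gamma\ \le\ 1300k\,\VC^2_{\gamma/2}.
\]
\end{corollary}

\begin{proof}
The lower bound is Lemma \ref{lm: copies} with $t=\lceil k/2\rceil$. The upper bound is Theorem \ref{th: main}(1) for lists of length at least $k$. It is trivial for shorter lists, since $\VC^2_{\gamma/2}\ge1$.
\end{proof}

Every bound on the binary dimension thus transfers to $k$ labels. For example, \citet{AGHM} prove that $\VC^2_\gamma=\Theta_D(\gamma^{-2D/(D+1)})$ for half spaces in $\R^D$. For single threshold classifiers and $n\ge k$, we obtain
\[
\max_{\cP\subset\R^D,\ |\cP|=n}\gamma_k(\cP)=\Theta_D\left(\left(\frac kn\right)^{\frac12+\frac1{2D}}\right).
\]
The copies in the lower bound can be moved slightly apart, since every split is induced by a hyperplane that misses the observations. This is the rate that multi-color discrepancy bounds suggest for half spaces \citep{DS}. Corollary \ref{co: dimension} itself needs no assumption on discrepancy or on the growth of $\VC^2_\gamma$.

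\subsection{A Stable Tverberg Theorem}

\begin{theorem}
\label{th: tverberg}
Let $x_1,\ldots,x_n$ be points of a real normed space, and let $r\ge1$, $k\ge2$ and $\epsilon\ge0$. Suppose that any $r+1$ of the points can be split into two non-empty parts whose convex hulls are within distance $\epsilon$. If $n>1300kr$, then the points can be split into $k$ parts whose convex hulls all meet one closed ball of radius $\epsilon$.
\end{theorem}

\begin{proof}
The argument is in Appendix \ref{app: tverberg}.
\end{proof}

In $\R^D$, take $r=D+1$ and $\epsilon=0$. This gives Tverberg's theorem up to the constant. In the unit ball of a Hilbert space, any $2s$ points have two halves whose averages are within $2/\sqrt s$, as one sees by pairing the points and splitting each pair at random. This gives the radius $O(\sqrt{k/n})$ of \citet{ABMT}.

The order $kr$ is optimal: take $\epsilon=0$ and $k-1$ copies of each of $r$ affinely independent points. The radius cannot be lowered below $(1-1/k)\epsilon$, however large $n$ is. To see this, take the standard basis vectors in the hyperplane $\{z\mid\sum_pz_p=1\}$ of $\ell_1^n$, which is a translate of a normed space. The hypothesis holds with $r=1$ and $\epsilon=2$. For any center $z$ and any partition, some part $V$ has $\sum_{p\in V}z_p\le1/k$. Its convex hull is at distance at least $2(1-1/k)$ from $z$.

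\section{Conclusion}
\label{Conclusion}

For classes closed under relabeling, the weak learnability of SAMME, imposed on all labelings, already contains iterative weak learnability on a fraction of order $1/k$ of the observations. Repeating each observation $\lceil k/2\rceil$ times goes in the opposite direction. For two-valued classes, each step loses at most a factor of two in the edge.

We can apply Theorem \ref{th: main}(1) repeatedly, and finish with singletons once fewer than $k$ observations remain. This divides all of $\cP$ into at most $1300k\log n+k$ good sets. Proposition \ref{pr: exact} needs only $k-1$ sets, but does not control their edges. We do not know whether $O(k)$ sets with edge of order $\gamma/b$ always suffice. Our proof also gives no efficient way to find the good half of a sample.

\appendix

\section{Proof of Proposition \ref{pr: separation}}
\label{app: separation}

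Suppose that two independent samples of size $m$ are separated with probability at most $(1-\kappa)^m$. We can then fix a value $p_1,\ldots,p_m$ of the first sample for which the conditional probability obeys the same bound. Let $J=\{p_1,\ldots,p_m\}$, $M=m+1$ and $\tau=\kappa/4$.

Call $V\subset\cP$ \emph{remote} if $(J,V)$ is separated. Subsets of remote sets are remote, and a sample of size $m$ is remote with probability at most $(1-\kappa)^m$. Call a labeling $y$ \emph{exceptional} if there is $Z\subset\cP$ with $|Z|\le kM$ such that $y^{-1}(a)\setminus Z$ is remote for every label $a$. These notions do not involve the Gaussian vectors of Section \ref{Trees}.

\subsection{Exceptional Labelings}

\begin{lemma}
\label{lm: exceptional}
At most $k^n\,2^{km/2}(4/\tau)^{kM}e^{(\tau-\kappa)n}$ labelings are exceptional.
\end{lemma}

\begin{proof}
Let $R$ contain each observation independently with probability $1/k$, and let $\beta$ be the probability that $R$ is remote. Let $L$ be a Poisson variable with mean $n/k$. A sample of size $L$ contains each observation independently with probability $1-e^{-1/k}\le1/k$, so it is at least as likely as $R$ to be remote. Given $L$, it includes $\lfloor L/m\rfloor$ independent samples of size $m$. Hence
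\begin{align*}
\beta&\le\Expect(1-\kappa)^{m\lfloor L/m\rfloor}\le(1-\kappa)^{-m}\,\Expect(1-\kappa)^L\\
&=(1-\kappa)^{-m}e^{-\kappa n/k}\le2^{m/2}e^{-\kappa n/k},
\end{align*}
where the last step uses $\kappa\le1/4$.

Fix $Z$. The sets $R\setminus Z$ and $R\cap Z$ are independent, so
\[
\Prob(R\setminus Z\text{ is remote})\,(1-1/k)^{|Z|}
=\Prob(R\text{ is remote},\ R\cap Z=\emptyset)\le\beta.
\]
Now let $y$ be a uniformly random labeling. Each class $y^{-1}(a)$ is distributed as $R$. The indicators $\Ind(y(p)=a)$ are negatively associated \citep{DR}. In particular, for non-negative decreasing functions of disjoint sets of these indicators, the expectation of the product is at most the product of the expectations. The event that $y^{-1}(a)\setminus Z$ is remote is decreasing and depends only on the indicators of label $a$. All $k$ events therefore hold with probability at most
\[
\beta^k(1-1/k)^{-k|Z|}\le\beta^k4^{|Z|}.
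\]
The lemma follows by summing over $Z$, since
\[
\sum_{|Z|\le kM}4^{|Z|}\le(4/\tau)^{kM}\sum_{Z\subset\cP}\tau^{|Z|}\le(4/\tau)^{kM}e^{\tau n}.\qedhere
\]
\end{proof}

\subsection{Realizable Labelings}

\begin{lemma}
\label{lm: realizable}
Each fixed labeling is realizable with probability at most $k^{-n}\,2^k(4/\tau)^{kM}e^{\tau n}$.
\end{lemma}

\begin{proof}
Fix $y$, and let $n_v$ be the number of observations whose label lies below $v$. The labeling is realizable if and only if, at each internal node $v$, the corresponding $n_v$ vectors $\zeta_{p,i(v)}$, multiplied by the signs that $y$ prescribes, lie in an open half space bounded by a hyperplane through the origin. Different nodes involve different vectors, so these events are independent.

By \citet{Wen}, $s\ge1$ independent standard Gaussian vectors in $\R^{M+1}$ lie in such a half space with probability $2^{1-s}\sum_{j=0}^M\binom{s-1}{j}$. For every $t\in(0,1]$, this is at most
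\[
2^{1-s}\,t^{-M}(1+t)^s\le2^{1-s}\,t^{-M}e^{ts}.
\]
The last expression is also a valid bound when $s=0$.

Use $t=\tau2^{-i}$ at the nodes of height $i$. There are $k/2^i$ of them, and their values of $n_v$ sum to $n$. The product of the bounds is
\[
2^{k-1}\,2^{-\ell n}\prod_{i=1}^{\ell}\left(\frac{2^i}{\tau}\right)^{kM/2^i}e^{\tau n/2^i}.
\]
It remains to use $2^\ell=k$, $\sum_i2^{-i}\le1$ and $\sum_ii2^{-i}\le2$.
\end{proof}

\subsection{A Labeling That Is Both}

Let $\Gamma$ be the automorphism group of the rooted tree. It has $2^{k-1}$ elements, and it permutes the labels. For $\pi\in\Gamma$ and an internal node $v$, put $e_\pi(v)=1$ if $\pi(v+)=\pi(v)+$, and $e_\pi(v)=-1$ otherwise. The group acts on families of vectors $w=(w_v)$ indexed by the internal nodes through
\[
(\pi w)_{\pi(v)}=e_\pi(v)\,w_v.
\]
In particular, it acts on $\mathcal U$ and on $(\R^M)^{k-1}$. The next lemma is the Borsuk--Ulam theorem of \citet{Gro}; see \citet[Section 2]{Mem}. We include the standard proof.

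\begin{lemma}
\label{lm: BU}
For each leaf $a$, let $\Phi_a:\mathcal U\to\R^M$ be continuous. Suppose that $\Phi_{\pi(a)}(\pi u)=\Phi_a(u)$ for all $\pi$, $a$ and $u$. Then there is $u$ at which all $\Phi_a(u)$ are equal.
\end{lemma}

\begin{proof}
Let $W_v(u)$ be the sum of $\Phi_a(u)$ over the leaves of the subtree rooted at $v+$, minus the corresponding sum for $v-$. Then $W:\mathcal U\to(\R^M)^{k-1}$ is equivariant.

The action on $\mathcal U$ is free. Indeed, if $\pi$ is not the identity, a node $v$ closest to the root with $e_\pi(v)=-1$ is fixed by $\pi$, and $(\pi u)_v=-u_v$. Thus equivariant maps $\mathcal U\to(\R^M)^{k-1}$ are the sections of a vector bundle over the closed manifold $\mathcal U/\Gamma$, whose rank equals the dimension of the base.

The map that deletes the last coordinate of each $u_v$ is equivariant. It has $2^{k-1}$ zeros, all transverse, and they form one orbit. Hence the top Stiefel--Whitney class of the bundle is non-zero, and every continuous section has a zero.

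At a zero of $W$, the sum of the $\Phi_a$ below each node is divided equally between its two children. So all $\Phi_a$ are equal.
\end{proof}

\begin{lemma}
\label{lm: both}
Almost surely, some realizable labeling is exceptional.
\end{lemma}

\begin{proof}
Choose a certificate $(f^y_a)_a$ for each $y$. The certificates of a given labeling form a convex set. We may therefore replace $f^y_a$ by $|\Gamma|^{-1}\sum_{\pi\in\Gamma}f^{\pi\circ y}_{\pi(a)}$, after which
\begin{equation}
f^{\pi\circ y}_{\pi(a)}=f^y_a\qquad\forall\pi\in\Gamma.
\label{eq: equivariant}
\end{equation}

Almost surely, for each $i$, any $M+1$ of the vectors $\zeta_{p,i}$ are linearly independent. Fix such an outcome. By compactness of the sphere, there is $\delta>0$ such that for every $i$ and every unit vector $w$, at most $M$ observations satisfy $|\langle w,\zeta_{p,i}\rangle|<\delta$. Let
\[
\chi(t)=\min\left\{1,\max\left\{0,\frac12+\frac t{2\delta}\right\}\right\}.
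\]
For $u\in\mathcal U$, define a random labeling $Y_u$ as follows. The observations walk independently from the root to the leaves. At $v$, observation $p$ moves to $v+$ with probability $\chi(\langle u_v,\zeta_{p,i(v)}\rangle)$, and to $v-$ otherwise. The law of $Y_u$ is continuous in $u$. Since $\chi(-t)=1-\chi(t)$ and automorphisms preserve heights, $Y_{\pi u}$ has the law of $\pi\circ Y_u$.

Taking expectations over $Y_u$, put
\[
\bar f^u_a=\Expect f^{Y_u}_a,\qquad
\Phi_a(u)=\left(\bar f^u_a(p_1),\ldots,\bar f^u_a(p_m),\ \Expect\,c(f^{Y_u}_a)\right)\in\R^M.
\]
By \eqref{eq: equivariant}, Lemma \ref{lm: BU} applies. Fix $u$ at which the $\Phi_a(u)$ coincide. The functions $\bar f^u_a$ sum to zero and agree on $J$, so they all vanish on $J$. The expected costs are equal and their average is at most one. By convexity of $c$, we have $c(\bar f^u_a)\le1$ for every $a$.

Let $Z$ be the set of observations $p$ with $|\langle u_v,\zeta_{p,i(v)}\rangle|<\delta$ for some $v$. Then $|Z|\le(k-1)M$. Perturb $u$ slightly, so that all these inner products become non-zero and those of absolute value at least $\delta$ keep their signs. The perturbed family realizes a labeling $y$. For $p\notin Z$ we have $Y_u(p)=y(p)$ with probability one, and so $\bar f^u_{y(p)}(p)\ge\epsilon$. Thus $\bar f^u_a$ separates $(J,y^{-1}(a)\setminus Z)$ for every $a$, and $y$ is exceptional.
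\end{proof}

By Lemmas \ref{lm: exceptional} and \ref{lm: realizable}, the expected number of labelings that are both exceptional and realizable is at most
\[
2^{k+km/2}\left(\frac{16}\kappa\right)^{2kM}e^{-\kappa n/2}
\le\left(\frac{512}{\kappa^2}\right)^{kM}e^{-\kappa n/2}.
\]
This is less than one because $n>\Lambda(\kappa)kM$, which contradicts Lemma \ref{lm: both}. \qed

\section{Proof of Theorem \ref{th: main}}
\label{app: main}

\subsection{From Separation to Shattering}

We use two standard facts. By the Sauer--Shelah lemma, a subset of $\{0,1\}^m$ of VC dimension at most $r$ has at most $\sum_{j\le r}\binom mj$ elements, and this sum is at most $(em/r)^r$ if $1\le r\le m$. By McDiarmid's inequality, a function of $N$ independent variables that changes by at most one when one variable changes exceeds its mean by $t\ge0$ or more with probability at most $e^{-2t^2/N}$.

\begin{lemma}
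\label{lm: shattering}
Let $k\ge2$ be a power of two, and suppose that every $y:\cP\to[k]$ has a certificate.
\begin{enumerate}
\item If $r\ge1$ and no shattered set has more than $r$ elements, then $n\le650kr$.
\item Let $0<\eta<1/2$, $m\ge1$ and $n>\Lambda(\eta^2/8)k(m+1)$. With probability at least $1-e^{-\eta^2m/2}$, a sample of size $m$ contains a shattered set with at least $(\frac12-\eta)m$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_1,\ldots,p_m$ and $q_1,\ldots,q_m$ be independent samples, and let $\alpha$ be the probability that they are separated. Let $s$ be the largest size of a shattered subset of $\{p_1,\ldots,p_m\}$. For $\sigma\in\{0,1\}^m$, exchange $p_i$ and $q_i$ whenever $\sigma_i=1$. Let $\Sigma$ be the set of $\sigma$ for which the resulting samples are separated. Exchanges preserve the joint law, so $\alpha=2^{-m}\Expect|\Sigma|$.

Suppose that $\Sigma$ realizes every pattern on a set $I$ of coordinates. Then the observations $p_i$, $i\in I$, can be placed on the two sides of a separated pair in every possible way. They are therefore distinct and form a shattered set. Hence $\Sigma$ has VC dimension at most $s$, and
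\begin{equation}
\alpha\le\Expect\left[2^{-m}\sum_{j\le s}\binom mj\right]=\Prob(B\le s),
\label{eq: sauer}
\end{equation}
where $B$ is a sum of $m$ fair bits independent of the samples.

For (1), take $m=8r$. Then \eqref{eq: sauer} gives $\alpha\le(e/32)^r<10^{-r}$. We have $\Lambda(1/4)=104\log2<72.1$ and $m+1\le9r$. If $n>650kr$, Proposition \ref{pr: separation} would give $\alpha>(3/4)^{8r}>10^{-r}$, a contradiction.

For (2), Proposition \ref{pr: separation} gives $\alpha>(1-\eta^2/8)^m\ge e^{-\eta^2m/4}$. The variable $s-B$ is a function of $2m$ independent variables, each of which changes it by at most one. If $\Expect s\le(1-\eta)m/2$, then \eqref{eq: sauer} and McDiarmid's inequality would give $\alpha\le e^{-\eta^2m/4}$. Thus $\Expect s>(1-\eta)m/2$. Applying the same inequality to $-s$ gives
\[
\Prob\left(s<(\tfrac12-\eta)m\right)\le e^{-\eta^2m/2}.\qedhere
\]
\end{proof}

\subsection{From Weak Learnability to Certificates}

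Let $k'$ be the power of two with $k\le k'<2k$. By Lemma \ref{lm: monotone}, $\gamma_{k'}(\cP)\ge\gamma$. Take the margin $\epsilon=\gamma$ and the cost
\[
c(f)=\frac1b\inf\{t\ge0\mid f+1\in t\cG\}.
\]
This function is convex. Since $\cG$ is compact and convex and contains $0$, we have $c(f)\le1$ if and only if $(f+1)/b\in\cG$.

Given $y:\cP\to[k']$, choose a random $h\in\cH_{k'}$ as in \eqref{eq: minimax}, and put
\[
f_a(p)=k'\,\Prob(h(p)=a)-1,\qquad\theta_a=\Prob(a\in h(\cP)).
\]
Then $\sum_af_a=0$ and $f_{y(p)}(p)\ge\gamma$. Conditioning on the event $a\in h(\cP)$ shows that $f_a+1\in k'\theta_a\cG$; this is also true when $\theta_a=0$. So $c(f_a)\le k'\theta_a/b$. As $h$ takes at most $b$ values, $\sum_a\theta_a\le b$. Hence $(f_a)$ is a certificate for $y$.

If $f$ separates $(U,V)$, then $(f+1)/b\in\cG$ is at most $1/b$ on $U$ and at least $(1+\gamma)/b$ on $V$. By Lemmas \ref{lm: binary}(1) and \ref{lm: monotone}, every non-empty shattered set is good.

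Since $n\ge k$, we can give $k$ observations distinct labels and equal weights, which shows that $\gamma\le b-1$. Singletons have $\gamma_2=1$, so they are good. The largest size $r$ of a good set is thus at least one, and Lemma \ref{lm: shattering}(1) gives $n\le650k'r\le1300kr$. This proves (1).

Under the hypothesis of (2), we have $n\ge4\Lambda(\eta^2/8)km>\Lambda(\eta^2/8)k'(m+1)$. So Lemma \ref{lm: shattering}(2) applies. \qed

\section{Proof of Theorem \ref{th: tverberg}}
\label{app: tverberg}

Let $X$ be the linear span of the points, and let $\cP=[n]$. Let $k'$ be the power of two with $k\le k'<2k$. Since parts can be merged, it suffices to find $k'$ parts whose hulls meet a ball of radius $\epsilon$ centered in $X$. Suppose that there are none.

Give $X^{k'}$ the maximum norm. For a labeling $y$ onto $[k']$, let $C_a$ be the convex hull of the points with label $a$. As $X$ has finite dimension, the distance from $C_1\times\cdots\times C_{k'}$ to the diagonal of $X^{k'}$ is attained, and so it exceeds $\epsilon$. There are finitely many labelings. Hence all these distances are at least some $\epsilon'>\epsilon$.

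We apply Definition \ref{def: certificate} with margin $\epsilon'$. Let $c(f)$ be the least norm of a functional $\xi\in X^*$ for which $f(p)-\xi(x_p)$ does not depend on $p$, and let $c(f)=\infty$ if there is no such $\xi$. This function is convex.

Let $y$ be onto. By the Hahn--Banach theorem, some functional of norm $k'$ on $X^{k'}$ vanishes on the diagonal and is at least $k'\epsilon'$ on $C_1\times\cdots\times C_{k'}$. In other words, there are $\xi_a\in X^*$ such that, with $t_a=\min_{C_a}\xi_a$,
\[
\sum_a\xi_a=0,\qquad\sum_a\|\xi_a\|=k',\qquad\bar t:=\frac1{k'}\sum_at_a\ge\epsilon'.
\]
Then $f_a(p)=\xi_a(x_p)-t_a+\bar t$ is a certificate for $y$. If instead $y$ omits a label $a_0$, the constants $f_a=\epsilon'$ for $a\ne a_0$ and $f_{a_0}=-(k'-1)\epsilon'$ form a certificate.

Two non-empty separated sets have convex hulls at distance at least $\epsilon'>\epsilon$. By hypothesis, therefore, no set of $r+1$ points is shattered. Lemma \ref{lm: shattering}(1) gives $n\le650k'r\le1300kr$, a contradiction. \qed

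\begin{thebibliography}{99}

\bibitem[Adiprasito et~al.(2020)]{ABMT}
Adiprasito, K., I.~B\'ar\'any, N.~H. Mustafa, and T.~Terpai (2020): ``Theorems of Carath\'eodory, Helly, and Tverberg without Dimension,'' \emph{Discrete and Computational Geometry}, 64, 233--258.

\bibitem[Alon et~al.(2023)]{AGHM}
Alon, N., A.~Gonen, E.~Hazan, and S.~Moran (2023): ``Boosting Simple Learners,'' \emph{TheoretiCS}, 2; arXiv:2001.11704.

\bibitem[Alon and Smorodinsky(2025)]{AS}
Alon, N., and S.~Smorodinsky (2025): ``Extended VC-Dimension, and Radon and Tverberg Type Theorems for Unions of Convex Sets,'' preprint.

\bibitem[Blagojevi\'c and Blagojevi\'c(2026)]{BB}
Blagojevi\'c, M., and P.~V.~M. Blagojevi\'c (2026): ``The Number of Tverberg Partitions beyond Prime Powers,'' arXiv:2610.32086.

\bibitem[Brukhim et~al.(2023)]{BDMM}
Brukhim, N., A.~Daniely, Y.~Mansour, and S.~Moran (2023): ``Multiclass Boosting: Simple and Intuitive Weak Learning Criteria,'' arXiv:2307.00642.

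\bibitem[Cho and Libgober(2021)]{CL}
Cho, I.-K., and J.~Libgober (2021): ``Iterative Weak Learnability and Multi-Class AdaBoost,'' arXiv:2101.10542.

\bibitem[Cho et~al.(2026)]{CHJL}
Cho, M., A.~F. Holmsen, A.~Jung, and H.~Liu (2026): ``Strong Invariants and Tverberg Numbers in Convexity Spaces,'' arXiv:2607.29403.

\bibitem[da~Cunha et~al.(2026)]{dCLZ}
da~Cunha, A., K.~G. Larsen, and L.-Y. Zou (2026): ``Boosting and the Expressive Power of Simple Weak Learners via the $\gamma$-VC Dimension,'' arXiv:2610.10383.

\bibitem[Doerr and Srivastav(2003)]{DS}
Doerr, B., and A.~Srivastav (2003): ``Multicolour Discrepancies,'' \emph{Combinatorics, Probability and Computing}, 12, 365--399.

\bibitem[Dubhashi and Ranjan(1998)]{DR}
Dubhashi, D., and D.~Ranjan (1998): ``Balls and Bins: A Study in Negative Dependence,'' \emph{Random Structures and Algorithms}, 13, 99--124.

\bibitem[Edmonds(1965)]{Edm}
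Edmonds, J. (1965): ``Minimum Partition of a Matroid into Independent Subsets,'' \emph{Journal of Research of the National Bureau of Standards}, 69B, 67--72.

\bibitem[Gromov(2003)]{Gro}
Gromov, M. (2003): ``Isoperimetry of Waists and Concentration of Maps,'' \emph{Geometric and Functional Analysis}, 13, 178--215.

\bibitem[Ivanov(2021)]{Iva}
Ivanov, G. (2021): ``No-Dimension Tverberg's Theorem and Its Corollaries in Banach Spaces of Type $p$,'' \emph{Bulletin of the London Mathematical Society}, 53, 631--641.

\bibitem[Ivanov et~al.(2026)]{IJN}
Ivanov, G., A.~Jung, and M.~Nasz\'odi (2026): ``The VC Dimension of Partial Concept Classes via Radon's Theorem,'' arXiv:2607.10751.

\bibitem[Ivanov and Kadets(2026)]{IK}
Ivanov, G., and V.~Kadets (2026): ``Optimality of No-Dimensional Bounds in Banach Spaces,'' arXiv:2607.04093.

\bibitem[Keller and Smorodinsky(2026)]{KS}
Keller, C., and S.~Smorodinsky (2026): ``A Colorful Extension of VC-Dimension and Geometric Applications,'' arXiv:2607.10496.

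\bibitem[Memarian(2011)]{Mem}
Memarian, Y. (2011): ``On Gromov's Waist of the Sphere Theorem,'' \emph{Journal of Topology and Analysis}, 3, 7--36; arXiv:0911.3972.

\bibitem[Mukherjee and Schapire(2013)]{MS}
Mukherjee, I., and R.~E. Schapire (2013): ``A Theory of Multiclass Boosting,'' \emph{Journal of Machine Learning Research}, 14, 437--497.

\bibitem[P\'alv\"olgyi(2022)]{Pal}
P\'alv\"olgyi, D. (2022): ``Radon Numbers Grow Linearly,'' \emph{Discrete and Computational Geometry}, 68, 165--171.

\bibitem[Tverberg(1966)]{Tve}
Tverberg, H. (1966): ``A Generalization of Radon's Theorem,'' \emph{Journal of the London Mathematical Society}, 41, 123--128.

\bibitem[Vu\v{c}i\'c and \v{Z}ivaljevi\'c(1993)]{VZ}
Vu\v{c}i\'c, A., and R.~T. \v{Z}ivaljevi\'c (1993): ``Note on a Conjecture of Sierksma,'' \emph{Discrete and Computational Geometry}, 9, 339--349.

\bibitem[Wendel(1962)]{Wen}
Wendel, J.~G. (1962): ``A Problem in Geometric Probability,'' \emph{Mathematica Scandinavica}, 11, 109--111.

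\bibitem[Zhu et~al.(2009)]{ZZRH}
Zhu, J., H.~Zou, S.~Rosset, and T.~Hastie (2009): ``Multi-Class AdaBoost,'' \emph{Statistics and Its Interface}, 2, 349--360.

\end{thebibliography}

\end{document}
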